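# Adjustable Robust Optimization with Conic Recourse: The Cost of Moving Discrete Uncertainty to the Objective

Claude

*Autonomous unpublished manuscript*

We study whether discrete uncertainty can be moved from the constraints to the objective of an Adjustable Robust Optimization (ARO) problem with convex recourse. For linear recourse, Lefebvre, Malaguti and Monaci do this with a model of polynomial size. We show that no second-order cone model of polynomial size does it for a staffing problem with continuous here-and-now decisions, $2n$ binary uncertain parameters and one convex quadratic constraint. The result concerns reformulations that have a scenario-independent feasible set and affine objectives, and that reproduce the recourse value of every decision in every scenario. Without integer variables, such a reformulation needs $2^{\Omega(n)}$ three-dimensional cones, whatever its multipliers and however many linear constraints it has. We also determine the cost of three ways around this bound. To reach polynomial size, one needs $\Theta(n)$ binary variables, or an approximation ratio of $n^{1/2-o(1)}$, or semidefinite blocks of order $\Theta(\log n)$, when each remedy is used alone. All bounds are unconditional.

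*Key words:* two-stage robust optimization; discrete uncertainty; exact penalization; conic extended formulations; lower bounds

## 1. Introduction

In a two-stage robust problem, a *here-and-now* decision is fixed, an adversary selects a scenario, and a *wait-and-see* decision responds to it. Such problems are easier to decompose when the scenario changes only the objective, because a response computed for one scenario then stays feasible in all the others.

We consider problems of the form

$$\max_{x\in X}\Big\{-\mathbf c^\top x+\min_{\xi\in\Xi}Q(x,\xi)\Big\},\tag{1}$$

where $\Xi$ is a set of binary vectors and $Q(x,\xi)$ is the value of a maximization problem whose constraints depend on $\xi$. When that problem is mixed-integer linear, Lefebvre et al. (2024, Theorem 1 and Corollary 1) dualize the constraints involving $\xi$ and fix the multipliers. With valid multipliers, they obtain an identity

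$$Q(x,\xi)=\max\{\varphi_\xi(x,w):(x,w)\in W\}\qquad\forall x\in X,\ \xi\in\Xi,\tag{2}$$

in which each $\varphi_\xi$ is affine, and $W$ has polynomial size and does not depend on $\xi$.

Exact algorithms for objective uncertainty also exist for convex constraints and continuous here-and-now decisions (Detienne et al. 2024). It is therefore natural to ask for (2) in that setting. A given convex model may have no finite multiplier, but one could hope to repair this by lifting the model or by adding valid inequalities. We show that, already for one constraint $r^2\le t$, every repair by continuous variables and second-order cones may have to be exponentially large.

**Related literature** Algorithms for objective uncertainty were given by Kämmerling and Kurtz (2020) and Arslan and Detienne (2022). Subramanyam (2022) obtains a reformulation of type (2) with a single multiplier. Lefebvre and Subramanyam (2024) correct the conditions for its closed-form value and compute a valid multiplier in polynomial time for bounded linear problems with integer first stage. Lefebvre et al. (2022) treat convex recourse by decomposition, with a mixed-integer nonlinear separation problem. Sufficient conditions for finite penalty parameters are given by Feizollahi et al. (2017), Bhardwaj et al. (2024) and Lefebvre and Schmidt (2024). These works analyze a given model, whereas our bound ranges over all conic models.

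Lower bounds for conic models usually rest on the factorization theorem of Gouveia et al. (2013). For polytopes, Fawzi and Parrilo (2013) prove an exponential bound when the semidefinite blocks have fixed order. Lee et al. (2015) and Pelleriti and Pokutta (2026) allow blocks of any order. Bounds for polytopes do not apply here, since we do not count linear inequalities. Fawzi (2019) and Averkov (2019) show that certain convex sets have no finite description with small blocks. That obstruction is also absent here, because enumerating the scenarios gives a finite second-order cone model. We know of no earlier size lower bound for (2) with conic recourse and unrestricted multipliers.

**Paper contribution** The paper is organized around the following results.

- In Section 2, we introduce the staffing problem and the class of reformulations. With linear revenue, the problem has an exact reformulation of size $O(n^2)$ with unit multipliers.
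- In Section 3, we prove the lower bound for square-root revenue. It relates the number and order of the semidefinite blocks, the number of binary variables, and the approximation ratio.
- In Section 4, we give matching constructions. In particular, $O(n^2)$ blocks of order $O(\log n)$ suffice for an exact reformulation, while blocks of any fixed order must be exponentially many.

## 2. Problem modeling

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $\|\cdot\|$ is the Frobenius norm.

### 2.1. Uncertainty model

A plant has $n$ workers and $n$ possible tasks. Here and now, it contracts an amount $x_{ij}$ of the time of worker $i$ for task $j$, with $x\in X=[0,1]^{n\times n}$. Uncertainty is described by the budgeted set

$$\Xi=\Big\{\xi\in\{0,1\}^{2n}:\sum_{l=1}^{2n}\xi_l\le n\Big\}.$$

The available workers are $I(\xi)=\{i\in[n]:\xi_i=0\}$, and the requested tasks are $J(\xi)=\{j\in[n]:\xi_{n+j}=1\}$. The budget says exactly that $|J(\xi)|\le|I(\xi)|$.

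The plant then operates for a time $t$, during which all requested tasks must be staffed, and earns $\sqrt t$:

$$\begin{aligned}
Q(x,\xi)=\max\ & r\\
\text{s.t. }& r^2\le t,\\
&\textstyle\sum_j y_{ij}\le(1-\xi_i)\,t&& i\in[n],\\
&\textstyle\sum_i y_{ij}\ge\xi_{n+j}\,t&& j\in[n],\\
&0\le y\le x,\quad 0\le r,t\le1.
\end{aligned}\tag{3}$$

Recourse is complete, all variables are bounded, and each uncertain coefficient takes two values. Apart from $r^2\le t$, this is an instance of the model of Lefebvre et al. (2024).

A *cut* of scenario $\xi$ is a triple $b=(\xi,S,T)$ with $S\subseteq I(\xi)$, $T\subseteq J(\xi)$ and $d_b:=|S|+|T|-|I(\xi)|\ge1$. We write

$$\ell_b(x)=\frac1{d_b}\sum_{(i,j)\in S\times T}x_{ij}.$$

Let $\mathcal P$ be the cone of pairs $(y,t)$ such that $y\ge0$ and all row and column sums of $y$ are at most $t$. On $\mathcal P$, the violation of scenario $\xi$ is measured by the nonnegative linear function

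$$\pi_\xi(y,t)=\sum_i\xi_i\sum_jy_{ij}+\sum_j\xi_{n+j}\Big(t-\sum_iy_{ij}\Big).$$

**Lemma 1.** *Let $x\in X$ and $\xi\in\Xi$.*

*(a) $Q(x,\xi)^2$ is the minimum of $1$ and the values $\ell_b(x)$ over the cuts $b$ of $\xi$.*

*(b) There is $(\bar y,\bar t)\in\mathcal P$ with $\bar y\le x$, $\bar t=Q(x,\xi)^2$ and $\pi_\xi(\bar y,\bar t)=0$.*

*(c) For every cut $b$ of $\xi$ and every $(y,t)\in\mathcal P$, we have $t-\pi_\xi(y,t)\le\ell_b(y)\le nt$.*

*Proof:* By the max-flow min-cut theorem, a value $t\in[0,1]$ is feasible in (3) exactly when

$$t|T|\le\sum_{S\times T}x_{ij}+t|I(\xi)\setminus S|\qquad\forall S\subseteq I(\xi),\ T\subseteq J(\xi).$$

This gives (a). For (b), take an optimal solution and decrease $y$ until each column sum equals $\xi_{n+j}t$.

For (c), start from the column sums over $T$ and subtract the row sums outside $S$. This yields $\sum_{S\times T}y_{ij}\ge d_bt-\pi_\xi(y,t)$, and we divide by $d_b\ge1$. The upper bound holds because the entries of $y$ sum to at most $nt$. □

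**Example 1.** If the revenue is $t$ instead of $\sqrt t$, Lemma 1 shows that the recourse value equals

$$\max\{t-\pi_\xi(y,t):(y,t)\in\mathcal P,\ y\le x,\ t\le1\}.$$

This is a reformulation of type (2) with unit multipliers. For (3), the analogous attempt adds $r^2\le t$ and maximizes $r-\lambda\pi_\xi(y,t)$. With one requested task and $x=0$, its value is $1/(4\lambda)$ for every $\lambda\ge1/2$, whereas $Q=0$.

### 2.2. Expressiveness of the reformulation model

Example 1 rules out one model. The following definition describes the whole class that we study.

**Definition 1.** A *$(D,k,p)$-reformulation with ratio $\gamma\ge1$* consists of a set $W$ of pairs $(x,w)$ with $x\in X$, and an affine function $\varphi_\xi$ for each $\xi\in\Xi$, such that

$$Q(x,\xi)\le\sup\{\varphi_\xi(x,w):(x,w)\in W\}\le\gamma\,Q(x,\xi)\qquad\forall x\in X,\ \xi\in\Xi.\tag{4}$$

The set $W$ is described by finitely many linear constraints and $D$ linear matrix inequalities (*blocks*) of order at most $k$. Exactly $p$ components of $w$ are binary, and the others are continuous. The reformulation is *exact* if $\gamma=1$.

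**Arbitrary multipliers** The functions $\varphi_\xi$ may have any real coefficients and may depend on $\xi$ in any way. This covers the penalties of Lefebvre et al. (2024) and Subramanyam (2022), scenario-dependent multipliers, and any re-encoding of the scenarios.

**Arbitrary linear lifting** Continuous variables and linear constraints are not counted. The set $W$ may be unbounded, and the supremum need not be attained.

**Second-order cones** A three-dimensional second-order cone is a block of order two, and a cone of dimension $d$ can be written with at most $d$ such blocks (Ben-Tal and Nemirovski 2001). For $k=2$, our bounds therefore apply to the total dimension of the cones in any second-order cone model.

**Scenario-wise validity** Like (2), condition (4) is imposed for each pair $(x,\xi)$. This is what keeps a reformulation valid when $X$ and $\Xi$ are replaced by arbitrary subsets.

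## 3. Theoretical development

This section proves the following bound.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C$ such that, for all $n\ge2$, $k\ge2$ and $\gamma\ge1$, every $(D,k,p)$-reformulation of (3) with ratio $\gamma$ satisfies $D\ge1$ and*

$$\ln(2^pD)\ \ge\ \frac{n}{C^k\gamma^{4+\varepsilon}}-C\ln n.$$

*For $k=2$, the exponent $4+\varepsilon$ can be replaced by $2+\varepsilon$.*

The proof evaluates cuts at small multiples of matchings. Section 3.1 splits the resulting slack into one contribution per block. Section 3.2 shows that certain blocks must contribute a definite amount when one edge of the matching crosses the cut. Section 3.3 shows that, unless the blocks are exponentially many, the contribution grows proportionally with the number of crossing edges. The slack does not grow that fast, and Section 3.4 draws the conclusion.

### 3.1. Factorization near zero capacity

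Let $M$ be a nonempty matching between workers and tasks, with incidence vector $\chi^M$. Its scenario $\xi_M\in\Xi$ has as available workers and requested tasks exactly those covered by $M$. A *unit cut* is a cut $b=(\xi_b,S,T)$ with $d_b=1$. We put

$$\operatorname{cr}(M,b)=|M\cap(S\times T)|=\ell_b(\chi^M),$$

and call $(M,b)$ *compatible* if $\xi_M=\xi_b$.

A *$k$-sum* is a function of $\rho>0$ that is a real linear combination of at most $k$ powers $\rho^\alpha$ with $0\le\alpha\le1$. It is *plain* if it has at most one term, or if all its exponents are at most $1/2$.

**Lemma 2.** *Consider a $(D,k,p)$-reformulation with ratio $\gamma$. For $c$ in a finite index set, there are subspaces $E_c(M),F_c(b)\subseteq\mathbb R^k$, defined for all nonempty matchings and unit cuts, and matrices $P_c^{M,b}(\rho)$ of $k$-sums, defined for compatible pairs, with the following properties.*

*(a) No $E_c(M)$ has dimension one. For all but at most $2^pD$ indices $c$, every $E_c(M)$ is $\{0\}$.*

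*(b) If $\operatorname{cr}(M,b)=0$, then $E_c(M)\perp F_c(b)$.*

*(c) For each compatible pair, there is $\kappa\ge1$ such that*

$$\sum_c\|P_c^{M,b}(\rho)\|^2=\gamma^2\operatorname{cr}(M,b)\,\rho^2-2\kappa\rho+1.\tag{5}$$

*If $E_c(M)\perp F_c(b)$, then all entries of $P_c^{M,b}$ are plain.*

*(d) For fixed $c$ and $\rho$, the matrix with entries $\|P_c^{M,b}(\rho)\|^2$, indexed by the matchings and unit cuts of any one scenario, has rank at most $k^2$.*

*Proof:* We start with the usual conic factorization. Each assignment of the binary variables gives a convex slice of $W$. For each nonempty slice, list its $D$ blocks, and add its linear inequalities and the constant $1$ as blocks of order one. Let $c$ range over all these lists. For $z\in W$, let $A_c(z)\succeq0$ be the value of block $c$ if $z$ lies in its slice, and zero otherwise. Pad all blocks with zeros to order $k$.

Every affine function that is nonnegative on $W$ equals $\sum_c\langle A_c(z),B_c\rangle$ on $W$, for some $B_c\succeq0$. To see this, restrict a slice to its affine hull and compress each block to its range at a relative interior point. That range contains the range of the block at every point of the slice. The compressed description is strictly feasible, so conic duality holds with dual attainment.

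For $u\in(0,1)$, we have $Q(u^2\chi^M,\xi_M)\ge u$. Hence there is $z(M,u)\in W$ with first component $u^2\chi^M$ and $\varphi_{\xi_M}(z(M,u))\ge u-u^2$.

By (4) and Lemma 1(a), $\varphi_{\xi_b}\le\gamma\sqrt{\ell_b(x)}$ on $W$. Thus $\gamma^2\ell_b(x)+v^2-2v\varphi_{\xi_b}$ is nonnegative on $W$ for every $v>0$. Let $B_c(b,v)$ be matrices representing it as above.

We use two facts of real algebraic geometry (Bochnak et al. 1998). A semialgebraic family of nonempty sets has a semialgebraic selection. A univariate semialgebraic function is given, on some interval to the right of zero, by a convergent Puiseux series, whose exponents are bounded below and have a common denominator.

We may therefore choose $z(M,u)$ and $B_c(b,v)$ semialgebraically. Taking square roots, as in Scheiderer (2018), we write for small $u$ and $v$

$$U_c(u)=A_c(z(M,u))^{1/2}=\sum_\alpha U_{c,\alpha}u^\alpha,\qquad V_c(v)=B_c(b,v)^{1/2}=\sum_\beta V_{c,\beta}v^\beta.$$

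Here $U_c$ depends only on $M$, and $V_c$ only on $b$. Every pair, compatible or not, satisfies

$$\sum_c\|U_c(u)V_c(v)\|^2=\gamma^2\operatorname{cr}(M,b)\,u^2+v^2-2v\,\varphi_{\xi_b}(z(M,u)).\tag{6}$$

Let $E_c(M)$ be the span of the rows of all the $U_{c,\alpha}$ if this span has dimension at least two, and $\{0\}$ otherwise. Let $F_c(b)$ be the span of the columns of the $V_{c,\beta}$ with $\beta<1/2$. Property (a) is immediate.

If $\operatorname{cr}(M,b)=0$, then (6) is $O(v)$ as $v\to0$, for each fixed $u$. Therefore $U_c(u)V_{c,\beta}=0$ for all $\beta<1/2$ and all small $u$. This proves (b). The size of $\varphi_{\xi_b}$ plays no role in this step, which is why the multipliers can be arbitrary.

Now let the pair be compatible and put $u=\rho v$. For each fixed $\rho$, (6) is $O(v^2)$. The coefficient of $v^\nu$ in $U_c(\rho v)V_c(v)$ is the finite sum $\sum_{\alpha+\beta=\nu}U_{c,\alpha}V_{c,\beta}\rho^\alpha$, which must vanish for every $\rho$ when $\nu<1$. Hence

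$$U_{c,\alpha}V_{c,\beta}=0\qquad\text{whenever }\alpha+\beta<1,\tag{7}$$

and we can define

$$P_c^{M,b}(\rho)=\lim_{v\to0}\frac{U_c(\rho v)V_c(v)}v=\sum_\alpha U_{c,\alpha}V_{c,1-\alpha}\,\rho^\alpha.\tag{8}$$

Dividing (6) by $v^2$ shows that $\kappa=\lim_{u\to0}\varphi_{\xi_M}(z(M,u))/u\ge1$ exists and that (5) holds. Since (5) is bounded near zero and is $O(\rho^2)$ at infinity, all exponents in (8) lie in $[0,1]$.

Let $\alpha_1<\dots<\alpha_h$ be the exponents occurring in (8). For each $l$, choose a row of $U_{c,\alpha_l}$ and a column of $V_{c,1-\alpha_l}$ with nonzero product. By (7), the products of the chosen rows and columns form a nonsingular triangular matrix. The chosen rows are thus independent. It follows that $h\le k$, and that $h\le1$ if $E_c(M)=\{0\}$.

If $E_c(M)\ne\{0\}$ is orthogonal to $F_c(b)$, then the terms of (8) with $\alpha>1/2$ vanish. This proves (c).

Finally, the matrix in (d) is the limit of the matrices with entries $v^{-2}\langle A_c(z(M,\rho v)),B_c(b,v)\rangle$. Each of them has rank at most $k^2$, and so does the limit. □

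### 3.2. Sums of squares with few terms

The next lemma shows that the entries that are not plain contribute much more than $\rho^2$ to (5) at suitable small values of $\rho$. The number of squares is irrelevant.

**Lemma 3.** *For every $\eta\in(0,1/2]$ there is $C_\eta\ge1$ with the following property. Suppose that a finite family of $k$-sums $f$ satisfies $\sum_ff(\rho)^2=a\rho^2-2\kappa\rho+1$ with $\kappa\ge1$. Then, for every $\theta\in(0,1]$,*

$$\sum_{f\text{ not plain}}\ \sum_{l=0}^{k-1}f(\theta e^{-l})^2\ \ge\ C_\eta^{-k}\,\theta^{1+\eta}.$$

*Proof:* Let $\psi(\nu)=1$ for $\nu\le1$ and $\psi(\nu)=0$ for $\nu\ge1+\eta/2$. In between, let

$$\psi(\nu)=\sum_{l=0}^{2k}\binom{4k+1}{l}z^l(1-z)^{4k+1-l},\qquad z=\frac{2(\nu-1)}\eta.$$

This function is nonnegative and $2k$ times continuously differentiable. Define a linear functional on finite combinations of powers by $\Lambda(\rho^\nu)=\psi(\nu)$. Then $\sum_f\Lambda(f^2)=1-2\kappa\le-1$.

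If $f$ has one term, then $\Lambda(f^2)\ge0$. If all its exponents are at most $1/2$, then $\Lambda(f^2)=f(1)^2\ge0$. It therefore suffices to prove, for every $k$-sum $f$, that

$$|\Lambda(f^2)|\le C_\eta^k\,\theta^{-1-\eta}\max_{0\le l<k}f(\theta e^{-l})^2.\tag{9}$$

Write $f=\sum_hf_h\rho^{\alpha_h}$ with distinct exponents. Put $q_h=e^{-\alpha_h}\in[1/e,1]$ and $\tilde f_h=f_h\theta^{\alpha_h}$. Let $G(q,q')=\psi(\nu)\theta^{-\nu}$, where $\nu=-\ln q-\ln q'$. Then

$$f(\theta e^{-l})=\sum_h\tilde f_hq_h^l,\qquad\Lambda(f^2)=\sum_{h,h'}\tilde f_h\tilde f_{h'}G(q_h,q_{h'}).\tag{10}$$

Fix a point of $[1/e,1]^2$ with $\nu\le1+\eta/2$; near all other points $G$ vanishes. At this point, the derivatives of $G$ up to order $2k$ agree with those of one of its analytic pieces.

On the complex polydisc of radius $\eta/30$ around the point, $\nu$ moves by at most $\eta/2$. Hence $|\theta^{-\nu}|\le\theta^{-1-\eta}$ there, and $|z|+|1-z|\le3$ in the case of the middle piece. Cauchy's estimates give

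$$\frac{|\partial_q^i\partial_{q'}^jG|}{i!\,j!}\le(30/\eta)^{i+j}\,3^{4k+1}\,\theta^{-1-\eta}\qquad(0\le i,j<k).\tag{11}$$

Newton interpolation in both variables yields

$$G(q_h,q_{h'})=\sum_{i,j}G_{ij}N_i(q_h)N_j(q_{h'}),\qquad N_i(q)=\prod_{h\le i}(q-q_h),$$

with $0\le i,j<k$. The divided differences $G_{ij}$ are averages of $\partial_q^i\partial_{q'}^jG/(i!\,j!)$, so they obey the bound (11).

The absolute values of the coefficients of $N_i$ sum to at most $2^i$. By the first identity in (10),

$$\Big|\sum_h\tilde f_hN_i(q_h)\Big|\le2^i\max_{l<k}|f(\theta e^{-l})|.$$

Substituting in the second identity proves (9) with the constant $k^2(60/\eta)^{2k}3^{4k+1}$, which is at most $C_\eta^k$ for a suitable $C_\eta$. □

### 3.3. From one crossing edge to many

Fix integers $s\ge2$ and $m\ge1$ with $2sm\le n$. We construct distributions $\mu$ and $\mu'$ on compatible pairs, with $\operatorname{cr}=1$ and $\operatorname{cr}=s$ respectively. Encoding set disjointness by matchings and cuts goes back to Raz and Wigderson (1992). Comparing pairs with few and many crossing edges by exchanging these edges is an idea of Rothvoss (2017).

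A *gadget* consists of two lists $S^0,S^1$ of $s-1$ workers each and two lists $T^0,T^1$ of $s-1$ tasks each. It is controlled by a *row bit*, which determines its part of the matching, and a *column bit*, which determines its part of the cut. Lists are matched in order.

| Value | Row bit: edges of $M$ | Column bit: part of $(S,T)$ |
|---|---|---|
| 0 | $S^1$ to $T^0$, and $S^0$ to $T^1$ | $(\emptyset,\ T^0\cup T^1)$ |
| 1 | $S^1$ to $T^1$, and $S^0$ to $T^0$ | $(S^1,\ T^1)$ |

A gadget contains $s-1$ crossing edges if its bits are $11$, and none otherwise.

A *frame* consists of a *root* edge and $m$ numbered gadgets, all on distinct workers and tasks. A *state* specifies a set $O\subseteq[m]$ of *open* gadgets and their bits. The other gadgets are *closed*.

A frame and a state define a pair $(M,b)$. The matching contains the root edge, the cut contains its two endpoints, and the open gadgets contribute as in the table. The scenario of $b$ is $\xi_M$. Since $|S|+|T|=|M|+1$, the cut is a unit cut.

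A *setting* $\omega$ is a frame together with a choice, for each gadget, of which of its two bits is *free*. A state is *admissible* if every non-free bit is zero.

To sample from $\mu$, choose the setting, the set $O$ and the values of the free bits uniformly and independently. To sample from $\mu'$, do the same, and then reset one uniformly chosen gadget to be open with bits $11$.

**Lemma 4.** *Let $K$ be a $[0,1]$-valued function on compatible pairs whose matrix in each scenario has rank at most $k^2$. Let $E(M),F(b)\subseteq\mathbb R^k$ be subspaces that are orthogonal whenever $\operatorname{cr}(M,b)=0$. Then, for every $\delta\in(0,1]$,*

$$\mathbb E_\mu\big[K\,\mathbf 1\{E(M)\not\perp F(b)\}\big]\le\frac{16k}s\,\mathbb E_{\mu'}K+32\delta\,\mathbb E_\mu K+250\,n\,e^{-\delta m/(36k^2)}.$$

*Proof:* For a setting $\omega$ and a gadget $g$, let $K_g^{00}(\omega)$ and $K_g^{11}(\omega)$ be the conditional means of $K$ after $g$ is reset to be open with bits $00$ and $11$, respectively. Thus $\mathbb E_{\mu'}K=\frac1m\sum_g\mathbb EK_g^{11}$.

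Let $E_g(\omega)$ be the sum of the spaces $E(M)$ over admissible states in which $g$ is closed. Let $F_g(\omega)$ be the sum of the spaces $F(b)$ over admissible states in which $g$ is open with bits $00$. Call $g$ *marked* in $\omega$ if $E_g(\omega)\not\perp F_g(\omega)$.

*Step 1: marked gadgets are rare.* Fix $g$ and put $\omega^0=\omega$. For $1\le l<s$, obtain $\omega^l$ by exchanging the root worker with the $l$-th worker of the list $S^1$ of $g$, and the root task with the $l$-th task of its list $T^1$. Each map $\omega\mapsto\omega^l$ is a bijection. It leaves $(M,b)$ unchanged when $g$ has bits $11$, so $K_g^{11}(\omega^l)=K_g^{11}(\omega)$.

Let $l\ne l'$. Take a matching $M$ used to define $E_g(\omega^l)$ and a cut $b$ used to define $F_g(\omega^{l'})$. The root worker of $\omega^l$ belongs to gadget $g$ of $\omega^{l'}$, so it is not in $S$. In every other gadget, $M$ can use row bit $1$ only if the row bit is free, and $b$ can use column bit $1$ only if the column bit is free. Therefore $\operatorname{cr}(M,b)=0$, and

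$$E_g(\omega^l)\perp F_g(\omega^{l'})\qquad(l\ne l').$$

For each $l$ such that $g$ is marked in $\omega^l$, pick nonorthogonal vectors in $E_g(\omega^l)$ and $F_g(\omega^l)$. These vectors form a biorthogonal system in $\mathbb R^k$, so there are at most $k$ such indices $l$. Averaging over $l$ gives

$$\mathbb E\big[K_g^{11}\,\mathbf 1\{g\text{ marked}\}\big]\le\frac ks\,\mathbb EK_g^{11}.\tag{12}$$

*Step 2: a typical nonorthogonal pair has many marked gadgets.* Fix $\omega$. For an admissible state, let $Z=\{g:E(M)\not\subseteq E_g(\omega)\}$. By definition of $E_g(\omega)$, we have $Z\subseteq O$.

The subspace $H=\bigcap_{g\notin Z}E_g(\omega)$ determines $Z$, because $g\notin Z$ exactly when $H\subseteq E_g(\omega)$. Moreover, $H$ is the intersection of at most $k$ of these subspaces. Hence $Z$ takes at most $(m+1)^k$ values. A fixed set $Z$ is contained in $O$ with probability $2^{-|Z|}$, so

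$$\Pr\{|Z|>m/16\}\le\min\{1,(m+1)^k2^{-m/16}\}\le(m+1)2^{-m/(16k)}.$$

Each gadget is open with bits $00$ independently with probability $1/4$. By Hoeffding's inequality, the probability that fewer than $m/8$ gadgets are in this state is at most $e^{-m/32}$.

Outside these two events, $E(M)\not\perp F(b)$ implies that at least $m/16$ gadgets are both marked and open with bits $00$. Indeed, every gadget outside $Z$ with bits $00$ is then marked. The left-hand side of the lemma is therefore at most

$$\frac4m\sum_g\mathbb E\big[K_g^{00}\,\mathbf 1\{g\text{ marked}\}\big]+e^{-m/32}+(m+1)2^{-m/(16k)}.\tag{13}$$

*Step 3: comparing the bits $00$ and $11$.* Lemma 5 in the appendix uses the rank bound to show that

$$\frac1m\sum_g\mathbb E\big(K_g^{00}-4K_g^{11}\big)_+\le8\delta\,\mathbb E_\mu K+62\,e^{-\delta m/(36k^2)}.\tag{14}$$

Insert $K_g^{00}\le4K_g^{11}+(K_g^{00}-4K_g^{11})_+$ in (13), and apply (12) and (14). The three exponential terms sum to at most $250ne^{-\delta m/(36k^2)}$. □

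### 3.4. Proof of the lower bound

*Proof of Theorem 1:* Take the objects of Lemma 2, and call $c$ *essential* for $(M,b)$ if $E_c(M)\not\perp F_c(b)$. By Lemmas 2(c) and 3, every compatible pair has an essential index. By Lemma 2(a), $D\ge1$.

Choose $\eta\in(0,1/2]$ with $4(1+\eta)/(1-\eta)\le4+\varepsilon$. Define $\theta$, $\sigma$, $s$ and $\delta$ by

$$\theta^{1-\eta}=\frac{C_\eta^{-k}}{64k^2\gamma^2},\qquad\sigma=\frac{C_\eta^{-k}\theta^{1+\eta}}k=64k\gamma^2\theta^2,\qquad s=\Big\lceil\frac{64k}\sigma\Big\rceil,\qquad\delta=\frac\sigma{256}.$$

Then $\gamma\theta\le1$ and $\sigma\le1$. For a constant $C_0$ depending only on $\varepsilon$,

$$\max\{s,1/\delta\}\le C_0^k\,\gamma^{2+\varepsilon/2}.\tag{15}$$

If $n<2s$, both claimed bounds follow from $D\ge1$ when $C$ is large enough. Otherwise, let $m=\lfloor n/(2s)\rfloor\ge n/(4s)$, and note that $1/\sigma\le n$.

Apply Lemma 3 to each compatible pair and average over $\mu$. For one of the $k$ values $\rho=\theta e^{-l}$, the functions $K_c(M,b)=\|P_c^{M,b}(\rho)\|^2$ satisfy

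$$\sum_c\mathbb E_\mu\big[K_c\,\mathbf 1\{c\text{ essential}\}\big]\ge\sigma.$$

By (5), $\sum_cK_c\le\gamma^2\theta^2\operatorname{cr}(M,b)+1$. This sum is at most $2$ under $\mu$, at most $\gamma^2\theta^2s+1$ under $\mu'$, and at most $2n$ on all compatible pairs.

Apply Lemma 4 to $K_c/(2n)$ for each of the at most $2^pD$ indices that can be essential, and add the results:

$$\sigma\le16k\gamma^2\theta^2+\frac{16k}s+64\delta+500\,n^2\,2^pD\,e^{-\delta m/(36k^2)}.\tag{16}$$

Each of the first three terms on the right is at most $\sigma/4$, so the last is at least $\sigma/4$. Hence

$$\ln(2^pD)\ge\frac{\delta n}{144k^2s}-\ln(2000n^3).\tag{17}$$

Together with (15), this proves the first claim.

Now let $k=2$. By Lemma 2(a), each $E_c(M)$ is $\{0\}$ or $\mathbb R^2$. Thus $c$ is essential exactly when $E_c(M)\ne\{0\}$ and $F_c(b)\ne\{0\}$. Multiplying $K_c$ by the indicator of this event sets some rows and columns to zero, which preserves the rank bound.

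Apply Lemma 4 to these modified functions with $\delta=1/128$, and move the term with coefficient $32\delta=1/4$ to the left. We obtain (16) with $3\sigma/4$ on the left and without the term $64\delta$. Therefore (17) holds with $\delta=1/128$, and the bound on $s$ in (15) proves the second claim. □

**Corollary 1.** *Reformulations of (3) satisfy the following as $n\to\infty$.*

*(a) For fixed $k$ and $\gamma$, $2^pD\ge2^{\Omega(n)}$. In particular, polynomially many blocks require $p=\Omega(n)$.*

*(b) For $k=2$ and $\gamma\le n^{1/2-\varepsilon}$, with $\varepsilon>0$ fixed, $2^pD\ge\exp(\Omega(n^\varepsilon))$.*

*(c) For fixed $\gamma$, if $2^pD$ is polynomial in $n$, then $k=\Omega(\log n)$.*

*Proof:* Substitute in Theorem 1. For (b), note that $(1/2-\varepsilon)(2+\varepsilon)\le1-\varepsilon$. □

### 3.5. Relation to Lefebvre et al. (2024)

That paper first optimizes over the multipliers (its Theorem 1) and then fixes them (its Corollary 1). Its cut-generation algorithm uses the second form.

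For (3), the first step survives if the optimum over the multipliers need not be attained. In the model of Example 1, Lemma 1 gives $t\le Q(x,\xi)^2+\pi_\xi(y,t)$, and hence

$$r-\lambda\pi_\xi(y,t)\le Q(x,\xi)+\frac1{4\lambda}.$$

It is the second step that fails. Our Theorem 1 shows that no continuous second-order cone model of size $2^{o(n)}$ restores it.

The same inequality marks a limit of our result: a prescribed *additive* error can be reached with one cone and a large multiplier. The lower bound concerns exactness and relative error, and its proof uses arbitrarily small capacities. It makes no claim for a finite set $X$, or for models that preserve only the worst-case value over one fixed uncertainty set.

## 4. Matching reformulations

We now show that each part of Corollary 1 is tight, up to constant factors in the exponent of (a) and in (c), and up to $\varepsilon$ in (b).

### 4.1. Second-order cone models

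**Proposition 1.** *Problem (3) has*

*(a) an exact $(D,2,0)$-reformulation with $D\le4^n$;*

*(b) an exact $(1,2,2n)$-reformulation of size $O(n^2)$;*

*(c) an $(n^2,2,0)$-reformulation of size $O(n^2)$ with ratio $\sqrt n$.*

*Proof:* For (a), take one copy of (3) for each scenario, and let $\varphi_\xi$ be the revenue variable of copy $\xi$.

For (b), replace $\xi$ in (3) by binary variables $\hat\xi\in\Xi$ and linearize their products with $t$. As in Subramanyam (2022), maximize $r-\sum_l(\xi_l+\hat\xi_l-2\xi_l\hat\xi_l)$. Any solution with $\hat\xi\ne\xi$ has objective value at most zero.

For (c), we use perspective constraints (see Günlük and Linderoth 2010):

$$(y,r)\in\mathcal P,\qquad(y',1)\in\mathcal P,\qquad r\le1,\qquad y_{ij}^2\le x_{ij}y'_{ij}\quad\forall i,j.$$

Let $\varphi_\xi=r-\pi_\xi(y,r)$. Then $\varphi_\xi\le1$. For every cut $b$ of $\xi$, Lemma 1(c) and the Cauchy–Schwarz inequality give

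$$\varphi_\xi\le\ell_b(y)\le\sqrt{\ell_b(x)\,\ell_b(y')}\le\sqrt{n\,\ell_b(x)}.$$

Thus $\varphi_\xi\le\sqrt n\,Q(x,\xi)$.

Conversely, take $(\bar y,\bar t)$ from Lemma 1(b). If $\bar t>0$, the choice $y'=\bar y/\bar t$ and $(y,r)=(\bar y,\bar t)/\sqrt{\bar t}$ has value $Q(x,\xi)$. If $\bar t=0$, the zero solution does. □

### 4.2. An exact model with blocks of logarithmic order

**Theorem 2.** *Problem (3) has an exact reformulation with no binary variables, $2(n^2+2n)$ blocks of order $O(\log n)$, $O(n^2\log n)$ variables and $O(n^2)$ linear constraints. Its objective is affine in $\xi$ and uses a single multiplier of magnitude $O(n^6)$.*

*Proof:* Let $N=\lceil8\ln(16n)\rceil$ and $\lambda=2^N+1$. The variables are linear functionals $t[\cdot]$ and $y_{ij}[\cdot]$ on the polynomials of degree at most $2N$ in one variable $z$. Each is given by its $2N+1$ values on the monomials. We impose

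$$\begin{gathered}(y[f],t[f])\in\mathcal P\quad\text{for every such polynomial $f$ that is nonnegative on }[0,1],\\ t[1]\le1,\qquad y[z^{2N}]\le x.\end{gathered}\tag{18}$$

Writing $\pi_\xi[f]=\pi_\xi(y[f],t[f])$, we take the objective

$$\varphi_\xi=t[z^N]-\lambda\,\pi_\xi[1].$$

By the Markov–Lukács theorem (Szegő 1975, Theorem 1.21.1), the polynomials in (18) are those of the form $f_0+z(1-z)f_1$, where $f_0$ and $f_1$ are sums of squares of degree at most $2N$ and $2N-2$. Each of the $n^2+2n$ inequalities defining $\mathcal P$ therefore becomes two blocks, of orders $N+1$ and $N$.

*The value is at least $Q$.* Take $(\bar y,\bar t)$ from Lemma 1(b). If $\bar t=0$, use the zero functionals. Otherwise, let $\bar z=\bar t^{\,1/(2N)}$, $t[f]=f(\bar z)$ and $y[f]=f(\bar z)\bar y/\bar t$. This solution is feasible and has value $\sqrt{\bar t}$.

*The value is at most $Q$.* We use the truncated Chebyshev expansion of Newman and Rivlin (1976), in the probabilistic form of Sachdeva and Vishnoi (2014). Let $\mathsf T_l$ be the Chebyshev polynomials, and let $R$ be the absolute value of a sum of $N$ independent uniform signs. Then $\zeta^N=\mathbb E\,\mathsf T_R(\zeta)$. Define

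$$h(\zeta)=\mathbb E\big[(1-\mathsf T_R(\zeta))\,\mathbf 1\{R\le N/2\}\big],\qquad\rho=\zeta^N.$$

For $\zeta\ge0$, the quantities $1-\mathsf T_l(\zeta)$ are all nonnegative or all nonpositive. Hence

$$h^2\le(1-\rho)^2.\tag{19}$$

Hoeffding's inequality gives $\Pr\{R>N/2\}\le2e^{-N/8}\le1/(8n)$. For $0\le\rho\le1/2$, it follows that $h\ge1-\rho-\frac1{4n}\ge(1-\frac1{2n})(1-\rho)$. Therefore, for all $\zeta\ge0$,

$$h^2\ge(1-1/n)(1-2\rho).\tag{20}$$

Finally, $1\le\mathsf T_l(\zeta)\le(2\zeta)^l$ for $\zeta\ge1$. Together with (19), this gives

$$h^2\le2^N\max\{1,\rho\}.\tag{21}$$

Fix a feasible solution of (18), a cut $b$ of $\xi$, and $v\in(0,1]$. Substitute $\zeta=zv^{-1/N}$, so that $\rho=z^N/v$. By (19) and (20), the polynomials

$$h_1=(1-\rho)^2-h^2,\qquad h_2=2\rho-1+\frac n{n-1}h^2,\qquad h_3=\frac{h^2}{n-1}$$

are nonnegative for $z\in[0,1]$. They have degree at most $2N$ and satisfy $h_1+h_2-h_3=\rho^2$ and $nh_3-h_2=1-2\rho$. Constraint (18) and Lemma 1(c) imply

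$$\begin{aligned}0&\le\ell_b(y[h_1])+\big(\ell_b(y[h_2])-t[h_2]+\pi_\xi[h_2]\big)+\big(n\,t[h_3]-\ell_b(y[h_3])\big)\\&=\ell_b(y[\rho^2])+t[1-2\rho]+\pi_\xi[h_2].\end{aligned}$$

By (21), $vh_2\le2+2^{N+1}=2\lambda$ on $[0,1]$, uniformly in $v$. Hence $v\,\pi_\xi[h_2]\le2\lambda\,\pi_\xi[1]$. Multiplying the last display by $v$ and using (18), we obtain

$$2\varphi_\xi\le\frac{\ell_b(x)}v+v\qquad\forall v\in(0,1].$$

If $\ell_b(x)\le1$, taking the infimum over $v$ gives $\varphi_\xi\le\sqrt{\ell_b(x)}$. Also, $\varphi_\xi\le t[z^N]\le t[1]\le1$. Lemma 1(a) completes the proof. □

## 5. Conclusions

We showed that one convex quadratic constraint can make it exponentially expensive to move discrete uncertainty to the objective, scenario by scenario, within second-order cone programming. For problem (3), enumerating the scenarios is optimal up to a constant factor in the exponent, even if multipliers and linear constraints are free. Polynomial size is recovered with $\Theta(n)$ binary variables, with ratio $\sqrt n$, or with semidefinite blocks of order $\Theta(\log n)$, and none of these can be substantially improved when used alone.

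It remains open whether every bounded second-order cone problem with complete recourse has an exact reformulation of polynomial size when semidefinite blocks of any order are allowed.

## Appendix A: A comparison inequality for matrices of low rank

The following lemma adapts the entropy argument of Razborov (1992) and extends it to low rank by a standard net argument.

**Lemma 5.** *Under the assumptions of Lemma 4, inequality (14) holds.*

*Proof:* Put $\tau=\delta m$, and fix the frame and the set $O$. This fixes the scenario. Thus $K$ becomes a matrix of rank at most $k^2$, indexed by the vector of row bits and the vector of column bits.

For $g\in O$, let $\bar K_g^{00}$ and $\bar K_g^{11}$ be the means of $K$, given which bits are free, after the bits of $g$ are reset to $00$ and $11$. Define

$$\Delta(K)=\mathbb E\sum_{g\in O}\big(\bar K_g^{00}-4\bar K_g^{11}\big)_+,$$

where the expectation is over the choice of which bits are free. The functional $\Delta$ is subadditive. Let $\bar K$ be the mean of $K$ given only the frame and $O$. We claim that

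$$\Delta(K)\le4\tau\bar K+31\,m\,e^{-\tau/(36k^2)}.\tag{22}$$

The quantities $K_g^{00}$ and $K_g^{11}$ are the averages of $\bar K_g^{00}$ and $\bar K_g^{11}$ over the sets $O\ni g$, and $\Pr\{g\in O\}=1/2$. By convexity, $\sum_g\mathbb E(K_g^{00}-4K_g^{11})_+\le2\,\mathbb E\Delta(K)$. Hence (22) implies (14).

*Products.* First suppose that $K=fh$, where $f$ depends on the row bits, $h$ depends on the column bits, and both take values in $[0,1]$. Given which bits are free, the row and column bits are independent. Therefore

$$\bar K_g^{00}=f_g^0h_g^0,\qquad\bar K_g^{11}=f_g^1h_g^1,$$

where $f_g^a$ and $h_g^a$ are the means of $f$ and $h$ with the relevant bit of $g$ reset to $a$. These means do not depend on which bit of $g$ is free.

Call $g$ *biased* if its row bit is free and $f_g^1<f_g^0/2$, or if its column bit is free and $h_g^1<h_g^0/2$. Let $B$ be the number of biased gadgets, and let $\hat K$ be the mean of $K$ given which bits are free.

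If $\bar K_g^{00}>4\bar K_g^{11}$, then $g$ is biased for at least one of the two choices of its free bit. For either choice, $\hat K\ge\bar K_g^{00}/2$. It follows that

$$\Delta(K)\le4\,\mathbb E[B\hat K].$$

When $\hat K>0$, reweight the uniform distribution of the free bits by the density $K/\hat K$. The relative entropy of the new distribution is at most $\ln(1/\hat K)$. Under it, the free bit of each biased gadget equals one with probability less than $1/3$. By Pinsker's inequality and superadditivity over the coordinates, the relative entropy is at least $B/18$.

Thus $\hat K\le e^{-B/18}$. Distinguishing $B\le\tau$ from $B>\tau$ gives $B\hat K\le\tau\hat K+me^{-\tau/18}$, and so

$$\Delta(K)\le4\tau\bar K+4me^{-\tau/18}.\tag{23}$$

*General matrices.* Let $\beta=3e^{-\tau/(36k^2)}$. If $\beta\ge1$, then (22) follows from $\Delta(K)\le m$.

Otherwise, the rows of $K$ lie in the unit ball, for the maximum norm, of a space of dimension at most $k^2$. By the volume bound, a maximal $\beta$-separated set of rows has at most $(3/\beta)^{k^2}=e^{\tau/36}$ elements.

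Replace each row by a nearest row of this set. The resulting matrix $K'$ differs from $K$ by at most $\beta$ in each entry, and it is a sum of at most $e^{\tau/36}$ products of $[0,1]$-valued functions. By (23) and subadditivity,

$$\Delta(K)\le\Delta(K')+5m\beta\le4\tau(\bar K+\beta)+4me^{-\tau/36}+5m\beta.$$

Since $\tau\le m$, this proves (22). □
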